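# Clustering Heavy-Tailed Mixtures at Optimal Separation via Vector Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of product distributions model feature vectors whose coordinates suffer from occasional large errors. When the marginals are unknown and may have no moments, the known clustering algorithms need the $k$ centers to be about $\sqrt k$ median radii apart, whereas the statistical obstruction is only of order $\sqrt{\log k}$. We close this gap by cutting the vectors into about $\log k$ random segments. Suppose that the weights are at least $1/\mathrm{poly}(k)$ and that the difference of any two centers is spread over $m\ge C\log k$ of the $d$ coordinates. Then separation $C\sqrt{\log k}$ suffices, and the running time is $\mathrm{poly}(k)\,d^{O(1+\log k/\log(m/\log k))}$. This is polynomial as soon as $m\ge k^\beta$ for some fixed $\beta>0$. We also prove a statistical query lower bound whose exponent has the same order.

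## 1. Introduction

Clustering a mixture means recovering, from unlabeled samples, the component that produced each sample. Dasgupta, Hopcroft, Kleinberg and Sandler [1] introduced a version of this task that needs no moments. The components have independent symmetric coordinates with unknown laws, and noise is measured by the median radius $\sigma$. Since a single coordinate can be arbitrarily wrong, the difference of two centers has to be spread over many coordinates. This is called a slope condition.

For $k$ components of equal weight and error $\varepsilon$, the algorithm of [1] needs separation $\sigma\sqrt{k/\varepsilon}$, a slope polynomial in $k$, and exponential time. Chaudhuri and Rao [2, 3] obtained comparable separation in polynomial time; see [4, Section 3] for an account. Gaussian examples force only $\sigma\sqrt{\log k}$. To our knowledge it has remained open whether a polynomial algorithm can reach this order, or any polylogarithmic separation, in this model.

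Later progress requires more from the noise. For light tails, the methods of [5, 6, 7] reach separation $k^\beta$ in polynomial time, but need quasi-polynomial time at logarithmic separation. Liu and Li [8] reach $(\log k)^{1/2+\beta}$ in polynomial time for spherical Gaussians. They reach $(\log k)^{1+\beta}$ for translates of one Poincaré distribution that can be sampled, if the distances are polynomially related. Diakonikolas and Kane [9] reach $\sqrt{\log k}$ for spherical Gaussians at comparable distances. Kalavasis, Kothari, Li and Zampetakis [10] allow heavy tails and need no separation, but their Fourier method treats translates of a known distribution whose characteristic function decays slowly. The algorithms of [8, 9, 10] all use the noise law to remove its contribution.

Our starting point is an observation of Gripon, Hacene, Löwe and Vermet [11] about supervised nearest neighbor classification. When the signal is spread out and the perturbations are rare and large, comparing whole vectors fails, and so does comparing single coordinates. An intermediate number of segments succeeds, because the segments are independent and most of them see the signal. We show that these two properties can also replace knowledge of the noise law. This lets us address three questions:

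- Which separation is needed when the marginals are unknown and heavy-tailed?
- Can it be reached in polynomial time?
- How does the cost depend on the slope?

Let $w$ be a lower bound on the weights and put $\ell=\log(1/(w\varepsilon))$. Theorem 3.6 shows that separation of order $\sigma\sqrt\ell$, which is optimal, suffices in every dimension. If the differences are spread over $m\ge C\ell$ coordinates, the running time is
$$
(w\varepsilon)^{-O(1)}\,d^{\,O(1+\ell/\log(m/\ell))}. \tag{1}
$$
Proposition 3.1 shows that statistical query algorithms cannot improve the order of this exponent.

Several tools are borrowed. Correlating two halves of the coordinates is the method of [2], and mapping heavy-tailed coordinates to bounded ones is the method of [3]. Differences of samples, nested projections of tensors, and filtering in some directions before continuing in the others come from [8]; see also [9]. The lower bound adapts the hidden parity constructions of [12, 13, 14]. The main new step is Proposition 3.3. The moments that can be estimated without knowing the noise do not form a positive matrix. We restore positivity in each segment, and show that the price in rank is governed by the slope.

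Section 2 describes the model and the procedure. Section 3 gives first the lower bounds and then the algorithm. Section 4 contains examples, and Section 5 concludes.

## 2. Clustering by segmentation

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Implied constants are absolute. Algorithms work with real numbers, can draw Gaussian variables, and can diagonalize symmetric matrices in polynomial time.

A sample has a hidden class $a\in\{1,\dots,k\}$, chosen with probability $w_a\ge w$, and equals $X=\mu_a+\xi_a\in\mathbb R^d$. The coordinates of $\xi_a$ are independent and satisfy $\mathbb P(|\xi_{a,i}|\le\sigma)\ge\frac12$. Their laws are unknown. We assume one of the following:

- **(S)** Every $\xi_{a,i}$ is symmetric. Its law may depend on both $a$ and $i$.
- **(T)** The law of $\xi_{a,i}$ does not depend on $a$. It need not be symmetric.
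- **(B)** Every $\xi_{a,i}$ is centered and bounded by $\sigma$.

Case (S) contains the model of [1], case (T) the basic outlier model of [11], and case (B) mixtures of binary product distributions.

As in [3], we truncate the differences of the centers. Put $\delta_{ab,i}=\min(|\mu_{a,i}-\mu_{b,i}|/\sigma,\,1)$. The mixture is **$(\Delta,m)$-separated** if
$$
|\delta_{ab}|\ge\Delta\quad\text{and}\quad|\delta_{ab}|^2\ge m\,|\delta_{ab}|_\infty^2\qquad\text{for all }a\ne b .
$$
The first inequality always implies the second with $m=\Delta^2$. We are mostly interested in $m\gg\Delta^2$.

The untruncated conditions $|\mu_a-\mu_b|\ge\sigma\Delta$ and $|\mu_a-\mu_b|^2\ge m|\mu_a-\mu_b|_\infty^2$ imply $(\min(\Delta,\sqrt m),m)$-separation. Indeed, either nothing is truncated, or $|\delta_{ab}|_\infty=1$ and $\delta_{ab,i}\ge|\mu_{a,i}-\mu_{b,i}|/|\mu_a-\mu_b|_\infty$ for all $i$.

A classifier $\chi:\mathbb R^d\to\{1,\dots,k\}$ is **$\varepsilon$-accurate** if, after a permutation of the labels, it errs with probability at most $\varepsilon$ on each class. Throughout, $\varepsilon\le\frac1{10}$.

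We work with clipped differences. Let $\psi(x)=\max(-1,\min(1,x/(4\sigma)))$. For two independent samples put $Y=\psi(X-X')$, coordinate by coordinate.

**Proposition 2.1.** *Given the classes $(a,b)$, the vector $Y$ has independent coordinates in $[-1,1]$. Its mean $\theta_{ab}$ satisfies $\delta_{ab,i}/16\le|\theta_{ab,i}|\le\delta_{ab,i}$. In particular $\theta_{aa}=0$.*

**Proof:** Let $\zeta=\xi_{a,i}-\xi'_{b,i}$ and $h(t)=\mathbb E\psi(t+\zeta)$. Under (S) and (T), $\zeta$ is symmetric. Under (B), it is centered and never clipped. So $h(0)=0$ and
$$h(t)=\frac1{4\sigma}\int_0^t\mathbb P(|s+\zeta|<4\sigma)\,ds.$$
The integrand lies in $[0,1]$ and is at least $\frac14$ for $|s|\le\sigma$. Also $|h|\le1$. Take $t=\mu_{a,i}-\mu_{b,i}$. $\square$

It remains to decide, from one vector, whether its mean is zero. Let $B_1,\dots,B_c$ be disjoint sets of coordinates, and let $z_j$ be the segment of a vector $z$ on $B_j$. For $S\subseteq\{1,\dots,c\}$ put
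$$
z_S=\bigotimes_{j\in S}z_j,\qquad L_S(z)=\bigotimes_{j\in S}L(z_j),
$$
where $L(z_j)$ is the matrix $z_jz_j^{\top}$ with its diagonal set to zero. Empty products equal $1$.

If $Z$ has independent coordinates and mean $\nu$, then $\mathbb EL_S(Z)=L_S(\nu)$, whatever the marginals are. We will learn a compressed version $\widehat M_S$ of the average of $L_S$ over the mixture. The test declares the mean of $z$ nonzero when some set $S$ of segments makes $|\widehat M_Sz_S|$ large. The vote of [11] is thus replaced by a product over segments, which is large when five sixths of them carry signal.

## 3. Situations where clustering is or is not efficient

### 3.1 When no efficient clustering is possible

A statistical query algorithm with tolerance $t$ submits functions $\varphi:\mathbb R^d\to[-1,1]$ and receives their expectations up to an adversarial error of at most $t$. For such algorithms a small slope is an obstacle even if the separation is sufficient.

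**Proposition 3.1.** *Let $k=2^\kappa$ with $\kappa\ge2$, let $m\ge4\kappa$ be an integer, $0<\Delta\le\sqrt m$ and $d\ge(4m)^4$. Suppose that an algorithm makes $q$ queries of tolerance $t$. Suppose also that it returns a $\frac1{10}$-accurate classifier with probability at least $\frac12$ on every $(\Delta,m)$-separated mixture of type (S) with $k$ equal weights and $\sigma=1$. Then*
$$
q/t\ \ge\ \tfrac16\,d^{\,\kappa/(32\log_2(4m/\kappa))}.
$$

**Proof:** Put $n=4m$ and $r=\kappa/(8\log_2(n/\kappa))$. Consider the binary code generated by a uniformly random $\kappa\times n$ matrix. Some nonzero message is mapped to a word of weight less than $m$ with probability at most $2^\kappa e^{-n/8}<\frac12$. Some nonempty set of at most $r$ columns sums to zero with probability at most $2^{-\kappa}(en/r)^r\le2^{-5\kappa/8}<\frac12$. Here we used $8ex\log_2x\le x^3$ for $x=n/\kappa\ge16$. Hence there are words $s_1,\dots,s_k\in\{\pm1\}^n$ at mutual Hamming distance at least $m$ such that
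$$\sum_a\prod_{j\in T}s_{a,j}=0\qquad\text{whenever }1\le|T|\le r.$$

Let $\alpha=\Delta/(2\sqrt m)\le\frac12$. Let $f_\pm$ be the uniform density on $[\pm\alpha-1,\pm\alpha+1]$ and $f=(f_++f_-)/2$. For an injection $I:\{1,\dots,n\}\to\{1,\dots,d\}$, let $P_{I,a}$ be the product law with density $f_{s_{a,j}}$ in coordinate $I(j)$ and density $f$ elsewhere. The uniform mixture $P_I$ of these laws is of type (S) and is $(\Delta,m)$-separated.

Let $Q=f^{\otimes d}$ and $h=(f_+-f_-)/(2f)$. Then $|h|\le1$, $\int hf=0$, and
$$\frac{dP_{I,a}}{dQ}(x)=\prod_j\bigl(1+s_{a,j}h(x_{I(j)})\bigr).$$
Take $I,J$ independent and uniform, and let $U$ be the size of the intersection of their images. Then $\mathbb E\binom Uj\le(n^2/d)^j$.

Put $\Lambda_I=dP_I/dQ-1$. Its expansion contains only products of more than $r$ factors $h(x_i)$, with coefficients bounded by one. Distinct products are orthogonal in $L^2(Q)$. Since $n^2/d\le d^{-1/2}$,
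$$\mathbb E|\langle\Lambda_I,\Lambda_J\rangle_Q|\le\sum_{j>r}(n^2/d)^j\le2d^{-r/2}.$$
For a fixed query $\varphi$, let $e_I$ be the sign of $\langle\varphi,\Lambda_I\rangle_Q$. By Cauchy–Schwarz,
$$\mathbb E|\langle\varphi,\Lambda_I\rangle_Q|=\langle\varphi,\mathbb Ee_I\Lambda_I\rangle_Q\le\sqrt2\,d^{-r/4}.$$

Fix the random choices of the algorithm and answer all queries according to $Q$. The queries and the output $\chi$ do not depend on $I$. By Markov's inequality, all answers are admissible for $P_I$ except with probability $\sqrt2\,d^{-r/4}q/t$.

We show that this fixed $\chi$ is rarely accurate. Let $E=\{(x,x'):\chi(x)=\chi(x')\}$ and
$$\Gamma(I)=\frac1k\sum_a(P_{I,a}\otimes P_{I,a})(E)-(P_I\otimes P_I)(E).$$
This is the sum over $v$ of the variance of $P_{I,a}(\chi=v)$ for uniform $a$, so $\Gamma\ge0$. If $\chi$ is accurate for $P_I$, then $\Gamma(I)\ge0.81-(1/k+0.2)>\frac13$.

For fixed $a,b$, the chi-square divergence of $\mathbb E_I[P_{I,a}\otimes P_{I,b}]$ from $Q\otimes Q$ is at most
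$$\mathbb E4^U-1\le\sum_{j\ge1}(3n^2/d)^j\le6/n^2.$$
The total variation distance is therefore at most $\sqrt6/(2n)$, and $\mathbb E\Gamma\le\sqrt6/n$. As $n\ge32$, the classifier is accurate with probability less than $\frac14$.

Against the oracle that answers according to $Q$ whenever this is admissible, we obtain $\frac12\le\frac14+\sqrt2\,d^{-r/4}q/t$. $\square$

**Remark 3.2.** No slope compensates for a small separation. Take standard Gaussian noise and equal weights. Let the $\mu_a$ equal $\Delta/\sqrt{2m}\le1$ on disjoint sets of $m$ coordinates, and zero elsewhere. The Bayes error is $\mathbb P(\max_{b\ge2}g_b>g_1+\Delta/\sqrt2)$ for independent standard Gaussians $g_1,\dots,g_k$. It is at least $\mathbb P(g_1>\Delta/2)$, and at least $\frac12\mathbb P(\max_{b\ge2}g_b>\Delta/\sqrt2)$. This gives the well-known necessary condition $\Delta^2=\Omega(\log(k/\varepsilon))$.

### 3.2 When segmentation gives efficient clustering

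We first build a test that works at one scale. Put $\gamma=1/256$, let $A$ be a large absolute constant, and set
$$H=(6A^2)^c,\qquad\eta=H^{-4}.$$
Let $0<\tau\le A^{-2}$ be given.

In the next two propositions, $Z=(Z_1,\dots,Z_c)$ has at most $d$ coordinates and is a mixture of at most $e^c$ components. Component $b$ has weight $q_b$, mean $\nu_b$, and independent coordinates of variance at most $1$. Put $H_b=(3+3|\nu_b|^2/c)^c$. We assume that the components are divided into *regular* and *irregular* ones, in a way unknown to the algorithm, so that
$$
|\nu_b|^2\le A^2c\ \text{ and }\ |\nu_b|_\infty^2\le\tau\ \text{ for regular }b,\qquad\sum_{b\text{ irregular}}q_bH_b^2\le\eta. \tag{2}
$$
Regular components have $H_b\le H$. By the inequality of arithmetic and geometric means,
$$\prod_{j=1}^c(1+|\nu_{b,j}|^2)\le3^{-c}H_b. \tag{3}$$
Let $M_S=\sum_{b\text{ regular}}q_bL_S(\nu_b)$. Since $\|L(z_j)\|_F\le|z_j|^2$, we have $\|M_S\|_F\le H/3$.

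**Proposition 3.3.** *From samples of $Z$, in time $e^{O(c)}d^{O(1+c/\log(1/\tau))}$, one can compute descriptions of matrices $\widehat M_S$ with the following property. With probability at least $1-e^{-c}/d$, for all $S$ and all regular $b$ with $q_b\ge e^{-c}$,*
$$
\|\widehat M_S\|_F\le H,\qquad\nu_{b,S}^\top M_S\,\nu_{b,S}\le|\nu_{b,S}|\bigl(|\widehat M_S\nu_{b,S}|+1\bigr). \tag{4}
$$
*Given $z$, the numbers $|\widehat M_Sz_S|$ can be computed within the same time bound.*

**Proof:** Put
$$K_S(z)=\bigotimes_{j\in S}\bigl(L(z_j)+\tau I\bigr),\qquad G_S=\sum_{b\text{ regular}}q_bK_S(\nu_b).$$
By independence, (2) and (3),
$$\|\mathbb EK_S(Z)-G_S\|\le\eta,\qquad\|\mathbb EL_S(Z)-M_S\|_F\le\eta. \tag{5}$$

*Positivity and rank.* For regular $b$ the deleted diagonal entries lie in $[0,\tau]$. Therefore
$$\nu_{b,j}\nu_{b,j}^\top\preceq L(\nu_{b,j})+\tau I\preceq\nu_{b,j}\nu_{b,j}^\top+\tau I.$$
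Tensor products preserve the order of positive semidefinite matrices, so
$$
\sum_{b\text{ regular}}q_b\,\nu_{b,S}\nu_{b,S}^\top\ \preceq\ G_S\ \preceq\sum_{b\text{ regular}}q_b\bigotimes_{j\in S}\bigl(\nu_{b,j}\nu_{b,j}^\top+\tau I\bigr). \tag{6}
$$
Let $r$ be the least integer with $\tau^r\le H^{-5}$, so that $r=O(1+c/\log(1/\tau))$. Expand the right side of (6). The terms with at most $r$ factors $\tau I$ have total rank at most $D=\lceil(2e)^cd^r\rceil$. By (3), the other terms have total norm at most $\tau^rH\le\eta$. Hence $G_S$ has at most $D$ eigenvalues larger than $\eta$. The same holds for its compression to any subspace.

*Variance.* Condition on a component $b$, and write $Z=\nu+\xi$ and $x_j=|\nu_j|$. For a matrix $F$ with $\|F\|_F=1$, split $\langle F,L(Z_j)\rangle$ into its parts of degree $0$, $1$ and $2$ in $\xi$. Their $L^2$ norms are at most $x_j^2$, $2x_j$ and $\sqrt2$. Only second moments enter, because the diagonal is absent. Put $\beta_j=x_j^2+2x_j+\sqrt2$.

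The second moment matrix of a tensor product of independent vectors is the tensor product of their second moment matrices. So for every $T$ and $F$, the $L^2$ norm of $\langle F,L_T(Z)\rangle$ is at most $\|F\|_F\prod_{j\in T}\beta_j$.

For unit tensors $f,f'$ we have
$$f^\top K_S(Z)f'=\sum_{J\subseteq S}\tau^{|J|}\langle F_J,L_{S\setminus J}(Z)\rangle,$$
where $F_J$ is the partial trace of $ff'^\top$ over the factors in $J$. If $f_e,f'_e$ are the slices along the standard basis of these factors, then $F_J=\sum_ef_ef_e'^\top$ and $\|F_J\|_F\le\sum_e|f_e||f'_e|\le1$. The $L^2$ norm of $f^\top K_S(Z)f'$ is thus at most
$$\prod_{j\in S}(\tau+\beta_j)\le\prod_{j\in S}3(1+x_j^2)\le H_b.$$
The same bound holds for $L_S$. Averaging over the components gives
$$\mathbb E(f^\top K_S(Z)f')^2\le2H^2,\qquad\mathbb E(f^\top L_S(Z)f')^2\le2H^2. \tag{7}$$

*Construction.* We build subspaces $V_S\subseteq\bigotimes_{j\in S}\mathbb R^{B_j}$ of dimension at most $D$. Start with $V_\emptyset=\mathbb R$ and $\widehat M_\emptyset=1$, for which (4) is clear. For nonempty $S$ let $j=\max S$, $S'=S\setminus\{j\}$ and $W=V_{S'}\otimes\mathbb R^{B_j}$.

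Average the compression of $K_S(Z)$ to $W$ over fresh samples. Let $V_S$ be spanned by the top $D$ eigenvectors of this average, or let $V_S=W$ if $\dim W\le D$. Let $P_S$ be the orthogonal projection onto $V_S$. Finally, let $\widehat M_S$ be the average of $P_SL_S(Z)P_S$ over further fresh samples.

Each estimated matrix has at most $(Dd)^2$ entries in an orthonormal basis. By (7) and Chebyshev's inequality, $\mathrm{poly}(H,D,d)$ samples make all sampling errors at most $\eta$ in Frobenius norm, with probability at least $1-e^{-c}/d$. We work on this event.

An orthonormal basis of $V_S$ is stored through its coordinates in $V_{S'}\otimes\mathbb R^{B_j}$. The compression of a tensor product to $V_S$ is obtained from the compression to $V_{S'}$ by one Kronecker product and multiplication by the stored matrix. The same recursion computes the coordinates of $P_Sz_S$. No matrix of order greater than $Dd$ is formed, which gives the time bounds.

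*Accuracy.* Let $f\in W$ be a unit vector orthogonal to $V_S$. The estimated matrix is within $2\eta$ of the compression of $G_S$, by (5). Its quadratic form at $f$ is therefore at most $3\eta$, and $f^\top G_Sf\le5\eta$.

Now let $b$ be regular with $q_b\ge e^{-c}$, and put $v=\nu_{b,S}$ and $x_j=|\nu_{b,j}|$. By (6), $\langle f,v\rangle^2\le5e^c\eta\le H\eta$. The distance $e_S$ from $v$ to $V_S$ thus satisfies $e_S\le x_je_{S'}+\sqrt{H\eta}$. By induction and (3),
$$e_S\le\sqrt{H\eta}\prod_{j\in S}(1+x_j)\le H\sqrt\eta=1/H.$$
Moreover $\|\widehat M_S-P_SM_SP_S\|_F\le2\eta$, which gives the first part of (4). Since $|v|\le\sqrt H$,
$$v^\top M_Sv\le v^\top\widehat M_Sv+2\|M_S\|\,|v|\,e_S+2\eta|v|^2\le|v|\bigl(|\widehat M_Sv|+\tfrac23+\tfrac13\bigr).\qquad\square$$

The **segmentation test** takes a vector $z$ and adds a fresh standard Gaussian vector to it, obtaining $\tilde z$. It *accepts* if
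$$\max_S|\widehat M_S\tilde z_S|\le4^cH.$$

**Proposition 3.4.** *Assume (4), and let the input be a fresh sample of component $b$.*

*(i) If $\nu_b=0$, the test accepts with probability at least $1-e^{-c}$.*

*(ii) If $b$ is regular, $q_b\ge e^{-c}$, and $|\nu_{b,j}|\ge\gamma A$ for at least $5c/6$ segments, the test accepts with probability at most $e^{-c}$.*

**Proof:** (i) Here $\mathbb E\tilde z_S\tilde z_S^\top\preceq2^cI$, so $\mathbb E|\widehat M_S\tilde z_S|^2\le2^cH^2$. By Markov's inequality and a union bound over $S$, the test rejects with probability at most $4^{-c}$.

(ii) Write $\nu=\nu_b$, $x_j=|\nu_j|$ and $N=\max_S|\widehat M_S\nu_S|$. We first bound $N$ from below. Expanding the product over $j$ shows that
$$
\sum_S\nu_S^\top M_S\nu_S\prod_{j\notin S}(1+\tau x_j^2)=\sum_{b'\text{ regular}}q_{b'}\prod_{j=1}^c\Bigl(1+\nu_j^\top\bigl(L(\nu_{b',j})+\tau I\bigr)\nu_j\Bigr).
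$$
All factors on the right are positive, and the term $b'=b$ is at least $e^{-c}\prod_j(1+x_j^4)$. By (4), the left side is at most
$$(N+1)\prod_j(1+x_j+\tau x_j^2)\le(N+1)\,2^c\prod_j(1+x_j),$$
because $\prod_j(1+\tau x_j^2)\le(1+\tau A^2)^c\le2^c$. Now $(1+x^4)/(1+x)\ge\frac12\max(1,x^3)$ for $x\ge0$. Hence
$$N+1\ge(4e)^{-c}(\gamma A)^{5c/2}. \tag{8}$$
This grows like $A^{5c/2}$, whereas the threshold $4^cH$ equals $(24A^2)^c$.

Next we show that noise rarely cancels the signal. For a standard Gaussian $g$ we have $\mathbb E|x+g|^{-1/2}\le C_1(1+|x|)^{-1/2}$. For $|x|\le1$ this follows from the bounded density, and otherwise by splitting at $|x+g|=|x|/2$. Let $\zeta$ be independent of $g$ with $\mathbb E\zeta^2\le1$. Since $|s|\le(1+|s+\zeta|)(1+|\zeta|)$, there is an absolute constant $C_2\ge1$ with
$$\mathbb E\left|\frac{s}{s+\zeta+g}\right|^{1/2}\le C_2\qquad\text{for all real }s. \tag{9}$$

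Choose $S$ and a unit tensor $f$ such that the multilinear form $\Phi(z)=\langle f,\widehat M_Sz_S\rangle$ satisfies $\Phi(\nu)=N$. Replace the segments $\nu_j$, $j\in S$, by $\tilde z_j$ one at a time. Given the earlier replacements, the value of $\Phi$ changes from $\langle u,\nu_j\rangle$ to $\langle u,\tilde z_j\rangle$ for some fixed vector $u$. Almost surely both values are nonzero. As the segments are independent, (9) applies at each step after division by $|u|$. Therefore $\mathbb E|N/\Phi(\tilde z)|^{1/2}\le C_2^c$.

Acceptance implies $|\Phi(\tilde z)|\le4^cH$. By Markov's inequality this has probability at most $C_2^c(4^cH/N)^{1/2}$. By (8), this is at most $e^{-c}$ when $A$ is large enough. $\square$

The test detects only means that are comparable to the largest one. To reach all scales we build a dictionary $\mathcal D$ of unit vectors, starting with the largest means. Put
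$$s(y)=\max\bigl(\{0\}\cup\{\langle u,y\rangle:u\in\mathcal D\}\bigr).$$
Below, $C_0\ge A^4$ is a large absolute constant, chosen after $A$.

**Proposition 3.5.** *Let $\lambda\ge4$, $p=e^{-\lambda}$, $c=\lceil20\lambda\rceil$, $\Delta_0=\sqrt{C_0c}$ and $m_0\ge C_0c$. Let $Y$ be a mixture of product laws on $[-1,1]^d$ with weights $p_a\ge p$ and means $\theta_a$. Assume that some mean is zero, and that every nonzero mean satisfies $|\theta_a|\ge\Delta_0$ and $|\theta_a|^2\ge m_0|\theta_a|_\infty^2$.*

*Then in time $e^{O(c)}d^{O(1+c/\log(m_0/c))}$ one can compute a dictionary such that, with probability at least $1-p$,*
$$|\mathcal D|\le e^{5\lambda}\qquad\text{and}\qquad s(\theta_a)\ge|\theta_a|/8\ \text{ for all }a.$$

**Proof:** There are at most $e^\lambda$ components. Within component $a$, Hoeffding's lemma gives for every unit vector $u$ and $t\ge0$
$$\mathbb Ee^{t\langle u,Y-\theta_a\rangle}\le e^{t^2/2},\qquad\mathbb P(\langle u,Y-\theta_a\rangle\ge t)\le e^{-t^2/2}. \tag{10}$$
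The *scales* are the numbers $R=2^{-i}\sqrt d\ge\Delta_0$, $i=0,1,\dots$. There are at most $d$ of them. Put $\rho_R=2R/(A\sqrt c)$ and $\tau=A^2c/m_0$. Then $\tau\le A^{-2}$ and $\log(1/\tau)\ge\frac12\log(m_0/c)$.

*Step 1: the segments.* Assign each coordinate independently to $B_0$ with probability $\frac12$, and to each of $B_1,\dots,B_c$ with probability $\frac1{2c}$. Write $y^0$ for the projection of $y$ onto the coordinates in $B_0$. All dictionary vectors will be supported on $B_0$. We need two properties.

(a) $|\theta_a^0|\ge|\theta_a|/2$ for all $a$.

(b) Whenever $R$ is a scale, $|\theta_a|,|\theta_b|\le R$ and $|\theta_a-\theta_b|\ge R/64$, the vector $\nu=(\theta_a-\theta_b)/\rho_R$ has $|\nu_j|\ge\gamma A$ for at least $5c/6$ indices $j\ge1$.

By Chernoff's bound, a sum of independent variables in $[0,t]$ with mean $E$ falls below $E/2$ with probability at most $e^{-E/(8t)}$. So (a) fails with probability at most $e^{\lambda-m_0/16}$.

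In (b) we have $|\nu|^2\ge4\gamma^2A^2c$ and $|\nu|_\infty^2\le\tau\le1$. For a set $J$ of $\lceil c/6\rceil$ indices, $\sum_{j\in J}|\nu_j|^2$ has mean at least $2|J|\gamma^2A^2$. A union bound over $J$ shows that (b) fails for a given triple $(a,b,R)$ with probability at most $2^ce^{-\gamma^2A^2c/24}\le e^{-c}$. Each pair occurs at no more than eight scales. We assume (a) and (b) from now on.

Start with an empty dictionary and treat the scales in decreasing order. We prove by induction that $|\mathcal D|\le e^{5\lambda}$ throughout, and that at the start of scale $R$
$$s(\theta_a)\ge(|\theta_a|+2R)/8\qquad\text{whenever }|\theta_a|>R. \tag{11}$$
For $R=\sqrt d$ there is nothing to prove. Call $a$ *far* if $|\theta_a|>R$. Call it a *target* if $R/2<|\theta_a|\le R$ and $s(\theta_a)<(|\theta_a|+R)/8$. Only the targets need attention in order to obtain (11) for $R/2$.

*Step 2: filtering.* Keep a sample if $s(Y)\le5R/16$, using the dictionary from the start of the scale. Targets and components of mean zero have $s(\theta_a)\le R/4$. By (10) they are kept with probability at least $1-e^{5\lambda-R^2/512}\ge\frac12$. In particular, a sample is kept with probability at least $p/2$. A far component has $s(\theta_a)-5R/16\ge|\theta_a|/16$, so it is kept with probability at most $e^{-|\theta_a|^2/512}$.

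Let $\pi_a$ be the weights after filtering. Targets have $\pi_a\ge p/2$. Since $R^2\ge C_0c$ and $x^{4c}\le e^{2cx^2}$, a large $C_0$ gives
$$
\sum_{a\text{ far}}\pi_a\Bigl(\frac{|\theta_a|}R\Bigr)^{4c}\le2e^\lambda\max_{x\ge1}e^{-(C_0/512-2)cx^2}\le\tfrac12H^{-6}\le e^{-c}. \tag{12}
$$

The filter reads only $B_0$. It therefore leaves the law of each component on $B_1,\dots,B_c$ unchanged. For two independent filtered samples, let $Z$ be the restriction of $(Y-Y')/\rho_R$ to these segments. It is a mixture of at most $e^{2\lambda}\le e^c$ product laws, with weights $\pi_a\pi_b$ and variances at most $2/\rho_R^2\le1$.

Declare $(a,b)$ regular if neither index is far. Regular pairs satisfy the bounds in (2). An irregular pair has $H_{(a,b)}\le H\,(\max(|\theta_a|,|\theta_b|)/R)^{2c}$, so (12) gives the last condition of (2). We train the segmentation test on $Z$ and assume (4).

*Step 3: new dictionary vectors.* Draw $\lceil e^{3\lambda}\rceil$ fresh filtered samples, called anchors. For an anchor $y$, say that a fresh filtered sample $Y'$ is *accepted* if the test accepts the restriction of $(y-Y')/\rho_R$. Let $\alpha(y)$ be the probability of acceptance, and let $z(y)$ be the mean of $Y'^0$ given acceptance.

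Estimate $\alpha(y)$ within $p/24$, and discard the anchor if the estimate is below $p/6$. Anchors with $\alpha(y)\ge p/4$ survive, and all survivors have $\alpha(y)\ge p/8$. For each survivor compute an empirical mean $\hat z$ with $|\hat z-z(y)|\le1$. If $|\hat z|\ge R/8$, add $\hat z/|\hat z|$ to the dictionary.

The coordinates are bounded, so these estimates need only $\mathrm{poly}(e^c,d)$ samples. We choose the sample sizes so that, at each scale, an inaccurate estimate or a shortage of filtered samples has probability at most $e^{-c}/d$.

Let $b$ be the component of $Y'$, and let $z^*(y)$ be the mean of $\theta_b^0$ given acceptance. For a surviving anchor, the event $E$ that an unfiltered sample is kept and accepted has probability at least $p^2/16$. By Jensen's inequality and (10), for every unit vector $u$ and $t\ge 0$,
$$\exp\bigl(t\,\mathbb E[\langle u,Y'-\theta_b\rangle\mid E]\bigr)\le e^{t^2/2}/\mathbb P(E).$$
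Optimizing over $t$ and $u$ gives
$$|\hat z-z^*(y)|\le1+\sqrt{2\log(16/p^2)}\le R/128. \tag{13}$$

*Step 4: every target is found.* Fix a target $a$. Let $F$ be the set of $b$ that are not far and satisfy $\pi_b\ge e^{-c/2}$ and $|\theta_a-\theta_b|\ge R/64$. For $b\in F$ we have $\pi_a\pi_b\ge e^{-c}$. By (b), part (ii) of Proposition 3.4 applies to $(a,b)$. Part (i) applies to $(a,a)$.

By Markov's inequality, an anchor $y$ from component $a$ has both of the following properties with probability at least $\frac12$:
$$\mathbb P(Y'\text{ accepted}\mid y,\ b=a)\ge\tfrac12,\qquad\mathbb P(Y'\text{ accepted},\ b\in F\mid y)\le4e^{-c}.$$
Such an anchor is drawn except with probability $\exp(-e^{2\lambda}/4)$. It has $\alpha(y)\ge p/4$, so it survives.

A component at distance at least $R/64$ from $\theta_a$ lies in $F$, or is far, or is not far and has weight below $e^{-c/2}$. Using (12) for the far components,
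$$|z^*(y)-\theta_a^0|\le\frac R{64}+\frac4p\cdot2R\bigl(4e^{-c}+e^{-c}+e^{\lambda-c/2}\bigr)\le\frac R{64}+\frac R{128}.$$
With (13) we get $|\hat z-\theta_a^0|\le R/32$. By (a), $|\hat z|\ge R/4-R/32$, so $u=\hat z/|\hat z|$ enters the dictionary. Since $|\theta_a|>R/2$,
$$\langle u,\theta_a\rangle\ge|\theta_a^0|-\frac R{16}\ge\frac{|\theta_a|}2-\frac R{16}\ge\frac{|\theta_a|+R}8.$$
This proves (11) for $R/2$.

*Step 5: the dictionary stays small.* Suppose that no mean has norm in $(R/16,R]$. By (12) and (13), every surviving anchor has
$$|\hat z|\le\frac R{16}+\frac8pRe^{-c}+\frac R{128}<\frac R8,$$
and nothing is added. Each mean lies in this range at no more than four scales. Hence $|\mathcal D|\le4e^\lambda\lceil e^{3\lambda}\rceil\le e^{5\lambda}$, whatever the dimension. This completes the induction.

After the last scale, (11) holds with a value of $R$ below $\Delta_0$, so it covers all nonzero means. Each component is a target at most once. The total probability of failure is at most
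$$e^{\lambda-m_0/16}+8e^{2\lambda-c}+2e^{-c}+e^\lambda\exp(-e^{2\lambda}/4)\le p.$$
The running time follows from Proposition 3.3. $\square$

These propositions combine into the main result.

**Theorem 3.6.** *There is an absolute constant $C$ with the following property. Let $\ell=\log(1/(w\varepsilon))$. Consider a $(\Delta,m)$-separated mixture of type (S), (T) or (B), with*
$$\Delta^2\ge C\ell,\qquad m\ge C\ell.$$
*Given $\sigma,w,\varepsilon,m$ and unlabeled samples, one can compute an $\varepsilon$-accurate classifier with probability at least $1-\varepsilon$. The number of samples, the training time and the evaluation time are bounded by (1).*

*In particular, for each fixed $\beta>0$, they are polynomial in $d$ and $1/(w\varepsilon)$ whenever $m/\ell\ge\min(d,1/(w\varepsilon))^\beta$.*

**Proof:** Take $\lambda=2\ell$ and $m_0=m/256$. The clipped differences form a mixture with weights at least $w^2\ge e^{-\lambda}$. By Proposition 2.1, it satisfies the assumptions of Proposition 3.5 when $C$ is large. Also $\log(m_0/c)\ge\frac12\log(m/\ell)$, which gives the bound (1).

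Call $x$ and $x'$ *linked* if $s(\psi(x-x'))\le\Delta_0/16$. Two independent samples of any given classes should be linked exactly when the classes agree. By (10), this fails with probability at most $e^{5\lambda-\Delta_0^2/512}\le e^{-10\lambda}$.

Draw $\lceil e^\lambda\rceil$ reference samples and group them into the connected components of the link relation. Assign a new point to the group of the first reference sample to which it is linked, and arbitrarily if there is none.

The dictionary fails with probability at most $e^{-\lambda}$. Some class has no reference sample with probability at most $k\exp(-we^\lambda)$. Some link among the references is wrong with probability at most $4e^{-8\lambda}$. Finally, a new sample of a given class has a wrong link to some reference with probability at most $2e^{-9\lambda}$. By Markov's inequality, the conditional probability of this event, given the references, exceeds $\varepsilon$ for some class with probability at most $2ke^{-9\lambda}/\varepsilon$. Since $k\le1/w$, each of these four bounds is at most $\varepsilon^2$, and $4\varepsilon^2\le\varepsilon$. $\square$

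For equal weights and $\varepsilon=\frac1{10}$ we have $\ell=\Theta(\log k)$. If moreover $C\ell\le m\le\mathrm{poly}(k)$, the exponent of $d$ in Theorem 3.6 and the exponent in Proposition 3.1 both have order
$$\frac{\log k}{\log(m/\log k)}.$$

The assumptions (S), (T) and (B) were used only in Proposition 2.1. The same proof therefore gives a version without centers.

**Theorem 3.7.** *Consider a mixture of arbitrary product distributions with weights at least $w$. Let $\Psi:\mathbb R^2\to[-1,1]$ be an efficiently computable antisymmetric function. Put $\theta_{ab,i}=\mathbb E\Psi(X_i,X'_i)$ for independent samples of classes $a$ and $b$. If $m\ge C\ell$, and if $|\theta_{ab}|^2\ge\max(C\ell,\ m|\theta_{ab}|_\infty^2)$ for all $a\ne b$, then the conclusion of Theorem 3.6 holds.*

Here antisymmetry guarantees $\theta_{aa}=0$. With $\Psi(x,x')=\operatorname{sign}(x-x')$, the procedure needs no scale parameter. It is then unaffected by unknown strictly increasing transformations of the coordinates.

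## 4. Examples

We first return to the outlier model of [11]. There are $k\le l+1$ base vectors in $\{0,1\}^d$, with $l\le d^{1/4}$, and any two differ in at least $d/l$ coordinates. Each coordinate receives a large perturbation with a small probability. Multiply the base vectors by an amplitude $t\le1$, and add to each coordinate further independent noise with an unknown law on $[-1,1]$.

The resulting mixture is of type (T) with $\sigma=1$, and it is $(t\sqrt{d/l},\,d/l)$-separated. For equal weights, fixed $\varepsilon$ and large $d$, Theorem 3.6 recovers the classes without labels in polynomial time. The amplitude may be as small as a constant times $\sqrt{l\log k/d}$, and the size of the outliers plays no role.

Next, take any $k$ points at mutual distance at least $\sigma\sqrt{C\ell}$, and obtain the centers by applying a uniformly random rotation. Add Cauchy noise whose scale, at most $\sigma$, depends arbitrarily on the class and the coordinate. By concentration on the sphere, the slope condition holds with $m=\Omega(d/\log(dk/\varepsilon))$ for all but a fraction $\varepsilon$ of the rotations. If $d\ge\ell^3$ and $d$ exceeds an absolute constant, then $m/\ell\ge d^{1/4}\ge C$. Thus every such configuration can be clustered in polynomial time in most of its orientations.

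Table 1 compares the guarantees.

| Method | Noise | Separation, in units of $\sigma$ | Time |
|---|---|---|---|
| [1] | unknown, heavy-tailed; slope condition | $\sqrt k$ | exponential |
| [3] | unknown, heavy-tailed; slope condition | $\sqrt k$, up to logarithms | polynomial |
| [5, 6, 7] | unknown, subgaussian | $k^\beta$ | polynomial |
| [5, 6, 7] | unknown, subgaussian | $\sqrt{\log k}$ | quasi-polynomial |
| Theorem 3.6 | unknown, heavy-tailed; $m\ge k^\beta$ | $\sqrt{\log k}$ | polynomial |

*Table 1. Order of the separation needed to cluster $k$ product components of equal weight with constant error. Here $\beta>0$ is any fixed number.*

## 5. Conclusion

Independent segments give access to high moments of the class means without knowledge of the noise. With logarithmically many segments, heavy-tailed product mixtures can be clustered at the separation that Gaussian mixtures already require, up to a constant. The slope then governs the cost. For equal weights and constant error, a slope $k^{\Omega(1)}$ gives polynomial time, whereas a slope $k^{o(1)}$ forces superpolynomial cost for statistical query algorithms in high dimension.

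The lower bound is confined to that model of computation, and our constants are too large for practical use. Two questions remain: whether a few large coordinates can be exempted from the slope condition, and whether independence can be weakened to local dependence.
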